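# Risk Estimation for Directional Trend: A Short Proof

Claude

*Autonomous unpublished manuscript*

Consider $n$ independent Fisher-Langevin directions in $R^p$ with common precision $\kappa$, fitted by a nonrandom symmetric linear smoother whose eigenvalues lie in $[0,1]$. A theorem of Beran (2000) states that loss, risk and estimated risk, each multiplied by $\kappa$, agree as first $\kappa$ and then $n$ tends to infinity. It assumes a consistent dispersion estimator and a bound on the mean vectors. This paper deduces the theorem from one variance inequality, whose proof is short because a quadratic fitting criterion is affine in each observed unit vector. The argument gives a finite-sample bound for large $\kappa$. It replaces the bound on the means, which no trend satisfies when $\kappa$ is large, with the weaker requirement that squared bias be of order $\kappa^{-1}$. The same inequality shows that, given a uniformly consistent nonnegative dispersion estimator, adaptive monotone shrinkage attains the oracle risk asymptotically.

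*AMS classification:* 62H11, 62J99

*Keywords and phrases:* directional data, estimated risk, Efron-Stein inequality, monotone shrinkage.

## 1. INTRODUCTION

Suppose that rock specimens of $n$ different ages each give one noisy reading of where the magnetic pole lay. Smoothing these unit vectors can reveal the path of the pole. Beran (2000) proposed choosing the smoother by estimated risk. The Theorem in his Section 5 supports the proposal by showing that a candidate's loss, risk and estimated risk all approach the same deterministic quantity.

His proof, the only earlier one known to us, expands the estimated risk coordinate by coordinate in the centered errors. It bounds the diagonal, off-diagonal and linear terms separately, using large-$\kappa$ approximations to their moments. The loss then needs a second expansion and the same three bounds.

We avoid these expansions. The loss and the residual sum of squares both have the form $Q=|TY-G|^2$, where $Y$ is the data matrix and $T$ is a contraction. Because the rows of $Y$ have unit length, $Q$ is an affine function of any one row. The variance of $Q$ is therefore controlled by the variance of a linear function of a single direction. Section 2 sets notation, Section 3 proves the variance inequality, and Section 4 deduces the theorem. Section 5, which that proof does not need, treats two extensions that Beran stated without detailed proof.

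The method has familiar sources. Adding up one-variable variance bounds through the inequality of Efron and Stein (1981) and Steele (1986) is the standard way to obtain Poincaré inequalities for product measures (see Boucheron, Lugosi and Massart (2013), chapter 3). For Gaussian data, the analog of our Lemma is a case of the Gaussian Poincaré inequality, which Bellec and Zhang (2021) used in studying the variance of unbiased risk estimates. Adamczak (2015) controlled quadratic forms through their gradients under a convex concentration hypothesis. Writing estimated risk as a corrected residual sum of squares goes back to Mallows (1973). What is added here is the use of unit length, which reduces the required Poincaré inequality to an elementary one for linear functions.

## 2. CANDIDATE ESTIMATORS AND THEIR RISKS

Fix $p\ge 2$ and let $q=p-1$. The observations $y_1,\dots,y_n$ are independent, and $y_i$ has density proportional to $\exp(\kappa\mu_i'y)$ on the unit sphere of $R^p$. The unit vectors $\{\mu_i\}$ form the *trend*. By rotational symmetry, there is a number $a$, depending only on $\kappa$ and $p$, such that

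$$\eta_i=\mathrm{E}(y_i)=a\mu_i,\qquad \sigma^2=\mathrm{E}|y_i-\eta_i|^2=1-a^2. \tag{1}$$

Let $Y$ and $H$ be the $n\times p$ matrices with rows $y_i'$ and $\eta_i'$. For any matrix $B$, put $|B|^2=\mathrm{tr}(B'B)$.

Given a nonrandom orthogonal matrix $U$, let $z_i'$ and $\xi_i'$ be the rows of $U'Y$ and $U'H$. Write $z^2$ and $\xi^2$ for the vectors with components $|z_i|^2$ and $|\xi_i|^2$. Arithmetic on $n$-vectors is componentwise, and $\mathrm{ave}$ averages the components.

A nonrandom vector $f\in[0,1]^n$ defines the candidate estimator $AY$ of $H$, where $A=U\,\mathrm{diag}(f)\,U'$. Its loss and risk are

$$L(f)=n^{-1}|AY-H|^2,\qquad R(f)=\mathrm{E}L(f). \tag{2}$$

If $\hat\kappa^{-1}$ estimates $\kappa^{-1}$, the approximate risk and the estimated risk are

$$\begin{aligned}\rho(f)&=\mathrm{ave}[\kappa^{-1}qf^2+\xi^2(1-f)^2],\\ \hat\rho(f)&=\mathrm{ave}[\hat\kappa^{-1}qf^2+(z^2-\hat\kappa^{-1}q)(1-f)^2].\end{aligned} \tag{3}$$

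These definitions are Beran's. We also name the squared bias, the mean squared residual and the dispersion error:

$$\begin{aligned}\beta(f)&=n^{-1}|(I-A)H|^2=\mathrm{ave}[\xi^2(1-f)^2],\\ S(f)&=n^{-1}|(I-A)Y|^2=\mathrm{ave}[z^2(1-f)^2],\\ \delta&=|\sigma^2-\kappa^{-1}q|+q|\hat\kappa^{-1}-\kappa^{-1}|.\end{aligned} \tag{4}$$

## 3. A VARIANCE INEQUALITY

### 3.1. One Direction

Only two facts about the model are needed beyond (1). For some $\kappa_0$ that depends on $p$ alone,

$$\lim_{\kappa\to\infty}\kappa\sigma^2=q,\qquad \mathrm{Var}(\eta_i'y_i)\le\sigma^4\quad\text{if }\kappa\ge\kappa_0. \tag{5}$$

Both follow from the classical chi-squared limit (cf. Watson (1983), chapter 4), which we verify. Let $\theta$ be the angle between $y_i$ and $\mu_i$, and put $x=\kappa^{1/2}\theta$ and $s=2\kappa(1-\cos\theta)$. The density of $x$ on $[0,\pi\kappa^{1/2}]$ is proportional to $e^{-s/2}(\kappa^{1/2}\sin\theta)^{q-1}$. Here $4x^2/\pi^2\le s\le x^2$ and $0\le\kappa^{1/2}\sin\theta\le x$. For fixed $x$, both quantities converge to their upper bounds as $\kappa\to\infty$. By dominated convergence, the moments of $s$ tend to those of $\chi^2_q$. Thus $2\kappa(1-a)\to q$ and $\kappa^2\mathrm{Var}(\mu_i'y_i)\to q/2$. Since $q/2<q^2$, this gives (5).

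Let $\kappa\ge\kappa_0$. For any $v\in R^p$ and real $\lambda$, the identity $v'y_i=(v+\lambda\eta_i)'y_i-\lambda\eta_i'y_i$ and (5) imply

$$\mathrm{Var}(v'y_i)\le 2\sigma^2|v+\lambda\eta_i|^2+2\lambda^2\sigma^4=2\sigma^2\,\mathrm{E}|v+\lambda y_i|^2. \tag{6}$$

### 3.2. Many Directions

Let $\mathrm{E}_i$ and $\mathrm{Var}_i$ denote mean and variance over $y_i$ with the other observations held fixed. The Efron-Stein inequality states that, for any square-integrable function $Q$ of the data,

$$\mathrm{Var}(Q)\le\sum_{i=1}^n\mathrm{E}\,\mathrm{Var}_i(Q). \tag{7}$$

It holds because $Q-\mathrm{E}Q$ is the sum of the orthogonal martingale differences $\mathrm{E}(Q-\mathrm{E}_iQ\mid y_1,\dots,y_i)$, and conditional expectation cannot increase a second moment.

*Lemma.* Let $Q=|TY-G|^2$, where $T$ and $G$ are nonrandom matrices and $T$ has operator norm at most one. If $\kappa\ge\kappa_0$, then

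$$\mathrm{E}Q=|TH-G|^2+\sigma^2|T|^2,\qquad \mathrm{Var}(Q)\le 8\sigma^2\,\mathrm{E}Q. \tag{8}$$

*Proof.* The formula for the mean follows from (1) and independence. Let $t_i$ be the $i$-th column of $T$ and write $V=TY-G=V_i+t_iy_i'$. Neither $V_i$ nor $v=V_i't_i$ involves $y_i$. Because $|y_i|=1$,

$$Q=|V_i|^2+|t_i|^2+2v'y_i,\qquad\text{while}\qquad V't_i=v+|t_i|^2y_i.$$

Hence (6), with $\lambda=|t_i|^2$, gives $\mathrm{Var}_i(Q)\le8\sigma^2\mathrm{E}_i|V't_i|^2$. By (7),

$$\mathrm{Var}(Q)\le8\sigma^2\,\mathrm{E}|V'T|^2\le8\sigma^2\,\mathrm{E}|V|^2.\qquad\square$$

## 4. ASYMPTOTICS FOR ONE CANDIDATE

Below, $\Theta=\Theta_{n,\kappa}$ denotes a set of trends, and $U$ and $f$ may vary with $n$ and $\kappa$. Inner limits are written as upper limits because they need not exist for general $\Theta$. A supremum over the empty set is zero.

*Theorem.* Let $W$ be any of $L$, $R$ and $\hat\rho$. If $\kappa\ge\kappa_0$, then for every $n$, every trend, every orthogonal $U$ and every $f\in[0,1]^n$,

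$$\mathrm{E}|W(f)-\rho(f)|\le\big[8n^{-1}\sigma^2(\sigma^2+\beta(f))\big]^{1/2}+\mathrm{E}\delta. \tag{9}$$

Suppose further that $\kappa\beta(f)\le r$ on $\Theta$ for a fixed $r>0$, and that

$$\lim_{n\to\infty}\limsup_{\kappa\to\infty}\sup_\Theta\kappa\,\mathrm{E}|\hat\kappa^{-1}-\kappa^{-1}|=0. \tag{10}$$

Then

$$\lim_{n\to\infty}\limsup_{\kappa\to\infty}\sup_\Theta\kappa\,\mathrm{E}|W(f)-\rho(f)|=0. \tag{11}$$

In particular, (10) implies (11) for $\Theta=\{\kappa n^{-1}|H|^2\le r\}$, which is Beran's theorem.

*Proof.* Apply the Lemma with $(T,G)=(A,H)$ and with $(T,G)=(I-A,0)$. It gives

$$\mathrm{E}L=\beta+\sigma^2\mathrm{ave}(f^2),\qquad \mathrm{E}S=\beta+\sigma^2\mathrm{ave}[(1-f)^2],$$

and bounds the variances of $L$ and $S$ by $8n^{-1}\sigma^2(\sigma^2+\beta)$. From (3), $\rho=\beta+\kappa^{-1}q\,\mathrm{ave}(f^2)$ and $\hat\rho=S+\hat\kappa^{-1}q\,\mathrm{ave}(2f-1)$. Therefore

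$$\begin{aligned}R-\rho&=(\sigma^2-\kappa^{-1}q)\,\mathrm{ave}(f^2),\\ L-\rho&=(L-\mathrm{E}L)+(R-\rho),\\ \hat\rho-\rho&=(S-\mathrm{E}S)+(\sigma^2-\kappa^{-1}q)\,\mathrm{ave}[(1-f)^2]+q(\hat\kappa^{-1}-\kappa^{-1})\,\mathrm{ave}(2f-1).\end{aligned} \tag{12}$$

Apart from the centered terms $L-\mathrm{E}L$ and $S-\mathrm{E}S$, each right side is at most $\delta$ in absolute value. The Cauchy-Schwarz inequality now gives (9). Multiplying (9) by $\kappa$ and using $\kappa\sigma^2\to q$ bounds the inner limit in (11) by $[8q(q+r)/n]^{1/2}$ plus $q$ times the inner limit in (10). The last assertion holds because $\beta\le n^{-1}|H|^2$. $\square$

*The Parameter Set.* By (1) and (5), $n^{-1}|H|^2=a^2\to1$ for every trend. Beran's set $\{\kappa n^{-1}|H|^2\le r\}$ is thus empty for large $\kappa$, and his statement, read literally, is vacuous. The proof above makes no use of this fact.

The condition $\kappa\beta(f)\le r$ has real content. With $r=q$, it covers every trend at which $\rho(f)$ is at most $\kappa^{-1}q$, the approximate risk of the unsmoothed data. For another example, let the first column of $U$ be constant and let $f_1=1$, as in first-order penalized least squares. Then the condition holds for every trend within root mean square distance $(r/\kappa)^{1/2}$ of a constant trend.

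*The Dispersion Estimator.* Let $\hat\kappa^{-1}=(2qn)^{-1}|DY|^2$, where $D$ is the first-difference matrix. The Lemma with $T=D/2$ gives

$$\mathrm{E}\hat\kappa^{-1}=(2qn)^{-1}[|DH|^2+2(n-1)\sigma^2],\qquad \mathrm{Var}(\hat\kappa^{-1})\le16\sigma^2(qn)^{-1}\mathrm{E}\hat\kappa^{-1}.$$

So (10) holds whenever $\sup_\Theta\kappa n^{-1}|DH|^2$ tends to zero in the same iterated sense. This is the uniform version of Beran's condition (29).

## 5. EXTENSIONS

### 5.1. Uniformity over Monotone Shrinkage

For $0\le m\le n$, let $\mathcal F_m$ consist of the nonincreasing $f\in[0,1]^n$ whose first $m$ components equal one. Thus $\mathcal F_0$ is the full monotone class. Beran's display (57) asserts that his theorem holds with a supremum over $\mathcal F_0$ inside the expectation. For this he refers to empirical process methods like those of Beran and Dümbgen (1998).

His assertion follows from the case $m=0$ of the next result. The proof combines the Lemma with two standard devices: the bracketing argument of the Glivenko-Cantelli theorem, and the reduction of monotone weights to partial sums, used for instance by Xie, Kou and Brown (2012).

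*Proposition 1.* Suppose that $\kappa\ge\kappa_0$ and

$$\kappa n^{-1}\sum_{i>m}|\xi_i|^2\le r. \tag{13}$$

Let $\Delta$ be the supremum of $|W(f)-\rho(f)|$ over $f\in\mathcal F_m$ and the three choices of $W$. Then

$$\mathrm{E}\Delta\le28(\sigma^2+r/\kappa)\,n^{-1/3}+\mathrm{E}\delta. \tag{14}$$

*Proof.* Put $c=\sigma^2+r/\kappa$ and consider the nonincreasing sequences

$$N_k=n^{-1}\sum_{i>k}|z_i-\xi_i|^2\quad(0\le k\le n),\qquad S_k=n^{-1}\sum_{i>k}|z_i|^2\quad(m\le k\le n).$$

Let $M_N$ and $M_S$ be their largest absolute deviations from their means. By the Lemma, with $T$ formed from the last $n-k$ rows of $U'$, every term has mean in $[0,c]$ and variance at most $8c^2/n$.

Cut $[0,c]$ into $J=\lceil n^{1/3}\rceil$ equal intervals. For either sequence, retain the first and last index whose mean falls in each interval. At most $2J$ indices are retained, and every index lies between two retained ones whose means are within $c/J$ of its own. By monotonicity, both $\mathrm{E}M_N$ and $\mathrm{E}M_S$ are at most

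$$c/J+(2J\cdot8c^2/n)^{1/2}\le7cn^{-1/3}.$$

For $f\in\mathcal F_m$, put $g=1-f$. Both $g$ and $g^2$ are convex combinations of the indicator vectors of the sets $\{i>k\}$, $m\le k\le n$. Moreover $S(f)=\mathrm{ave}(g^2z^2)$ and

$$L(f)=n^{-1}\sum_{i=1}^n\big[(1-g_i)|z_i-\xi_i|^2+g_i|\xi_i|^2-(g_i-g_i^2)|z_i|^2\big].$$

Hence $|S-\mathrm{E}S|\le M_S$ and $|L-\mathrm{E}L|\le2M_N+2M_S$ throughout $\mathcal F_m$. Substituting in (12) proves (14). $\square$

### 5.2. Adaptation

Let $\hat f$ be a measurable minimizer of $\hat\rho$ over $\mathcal F_0$, and let $\tau=\min_{\mathcal F_0}\rho$. The next result implies Beran's display (58) and removes its constraint on $H$. For Gaussian errors and independent centered Gaussian priors, Ma, Foster and Stine (2015) obtained a related bound on Bayes risk that is also free of the signal size.

*Proposition 2.* If $\hat\kappa^{-1}\ge0$ and (10) holds for the sets $\Theta$, then

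$$\lim_{n\to\infty}\limsup_{\kappa\to\infty}\sup_\Theta\kappa\,\mathrm{E}|L(\hat f)-\tau|=0. \tag{15}$$

*Proof.* Fix $r>0$, take $\kappa\ge\kappa_0$, and let $m\ge0$ be the least integer that satisfies (13). For $f\in\mathcal F_0$, obtain $\bar f\in\mathcal F_m$ by raising the first $m$ components to one. We first show that this changes the minimizers of $\rho$ and $\hat\rho$ very little.

With $g=1-f$ and $g_0=0$, both criteria have the form

$$\phi(f)=u+\mathrm{ave}(wg^2-2ug),$$

where $(u,w)$ is $(\kappa^{-1}q,\ \xi^2+\kappa^{-1}q)$ for $\rho$ and $(\hat\kappa^{-1}q,\ z^2)$ for $\hat\rho$. If $f$ minimizes $\phi$, then $0\le\phi(\bar f)-\phi(f)=n^{-1}\sum_{i\le m}(2ug_i-w_ig_i^2)$. Consequently,

$$\phi(\bar f)-\phi(f)\le2ug_m,\qquad n^{-1}\sum_{i\le m}w_ig_i^2\le2ug_m. \tag{16}$$

Let $d$ and $\hat d$ be the values of $2ug_m$ for $\rho$ and $\hat\rho$. Both vanish if $m=0$.

If $m\ge1$, the comparison $\phi(f)\le\phi(1,\dots,1)=u$ gives $g_m^2\,n^{-1}\sum_{i\ge m}w_i\le2u$. The choice of $m$ gives $n^{-1}\sum_{i\ge m}|\xi_i|^2>r/\kappa$. For $\rho$, it follows that $g_m^2\le2q/r$. For $\hat\rho$, the Lemma and Chebyshev's inequality show that $n^{-1}\sum_{i\ge m}|z_i|^2>r/(2\kappa)$ except with probability at most $32\kappa\sigma^2/(nr)$. Thus, with $\hat g=1-\hat f$,

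$$\mathrm{E}\hat g_m^2\le4q\kappa\,\mathrm{E}(\hat\kappa^{-1})/r+32\kappa\sigma^2/(nr).$$

Put $\Gamma=d+\hat d+3\Delta$. Since $\hat d\le2\kappa^{-1}q\hat g_m+2\delta$, these bounds, together with (5), (10) and (14), yield

$$\limsup_{n\to\infty}\limsup_{\kappa\to\infty}\sup_\Theta\kappa\,\mathrm{E}\Gamma\le7q^{3/2}r^{-1/2}. \tag{17}$$

Let $h$ and $h^*$ be the raised versions of the minimizers of $\hat\rho$ and $\rho$. The first inequality in (16) gives

$$\tau\le\rho(h)\le\hat\rho(\hat f)+\hat d+\Delta\le\hat\rho(h^*)+\hat d+\Delta\le\tau+d+\hat d+2\Delta,$$

so that $|L(h)-\tau|\le\Gamma$. The second inequality in (16) and the triangle inequality give $|L(\hat f)^{1/2}-L(h)^{1/2}|\le\hat d^{1/2}$. Hence $|L(\hat f)^{1/2}-\tau^{1/2}|\le2\Gamma^{1/2}$. Because $\kappa\tau\le q$,

$$\kappa\,\mathrm{E}|L(\hat f)-\tau|\le4\kappa\,\mathrm{E}\Gamma+4(q\kappa\,\mathrm{E}\Gamma)^{1/2}.$$

Apply (17) and let $r$ tend to infinity. $\square$
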